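\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools,lmodern}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\journal{}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\defeq}{\vcentcolon=}
\newcommand{\fmin}{f_{\min}}
\newcommand{\fmax}{f_{\max}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\begin{frontmatter}
\title{The exact minimax Wasserstein risk over entropy balls on the high-dimensional torus}
\author{Claude}
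\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate from $n$ observations a measure on the torus $(\R/2\pi\Z)^d$ whose entropy relative to the uniform measure is at most a fixed $K$. If $d\to\infty$ and $d^k\ll n\ll d^{k+1}$ for an integer $k\geq1$, we prove that the minimax risk in $W_p$, $1\leq p<2$, converges to $\sqrt{2K/(k+1)}$. The number of observations needed for a fixed accuracy $\eps<\sqrt{2K}$ is exactly of order $d^{\lfloor 2K/\eps^2\rfloor}$ when $2K/\eps^2$ is not an integer. For $W_1$, the same law holds, with an explicit constant, for convex divergences that control the entropy. For densities bounded above and below, we also find the risk in every $W_p$, $p<\infty$, for all $n,d\geq3$, up to factors independent of both $n$ and $d$.
\end{abstract}
\end{frontmatter}

Let $\Omega=(\R/2\pi\Z)^d$ be the flat torus, with geodesic distance $\rho$ and uniform probability measure $\sigma$. For $1\leq p<\infty$, the Wasserstein distance between probability measures $\mu,\nu$ on $\Omega$ is
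\[
W_p(\mu,\nu)\defeq\inf_\pi\Big(\iint\rho(x,y)^p\,\dd\pi(x,y)\Big)^{1/p},
\]
where $\pi$ runs over the couplings of $\mu$ and $\nu$. Densities, integrals and norms on $\Omega$ refer to $\sigma$, and we identify a measure with its density. The minimax risk over a class $\PP$ is
\[
\RR_p(n,\PP)\defeq\inf_{\tilde\mu}\sup_{\mu\in\PP}\E W_p(\tilde\mu,\mu),
\]
where $\tilde\mu$ is a probability measure computed from $n$ independent observations of law $\mu$.

This quantity is well understood when $d$ is fixed. Let $\PP_0$ be the class of densities with $\fmin\leq f\leq\fmax$, where $0<\fmin<1<\fmax$. For $d\geq3$, Divol \cite{Divol} showed by Fourier analysis that the empirical measure $\mu_n$ satisfies
\begin{equation}\label{eq:divol}
\sup_{\mu\in\PP_0}\E W_p(\mu_n,\mu)\leq C(p,d,\fmin,\fmax)\,n^{-1/d},
\end{equation}
and the lower bounds of Niles-Weed and Berthet \cite{NWB} show that the exponent cannot be improved (see also \cite{SP}). Such results are usually taken to mean that exponentially many observations are needed, unless the measure is very smooth or has a low-dimensional structure \cite{NWB,NWR,WB}. Their constants depend on $d$, however, and they do not determine the risk when $n$ is subexponential in $d$. In that range $\mu_n$ is of no use: by a comparison of volumes, every measure with $n$ atoms is at distance at least $c\sqrt d\,n^{-1/d}$ from $\sigma$.

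We compute the risk, including its constant, when $n$ is polynomial in $d$. No smoothness is assumed. Let $\Phi:[0,\infty)\to[0,\infty]$ be convex, lower semicontinuous and finite near $1$, with $\Phi(1)=0$ and $\liminf_{u\to\infty}\Phi(u)/(u\log u)>0$. For $K>0$, set
\begin{align*}
\PP&\defeq\Big\{\text{densities }f\text{ on }\Omega:\ \int\Phi(f)\leq K\Big\},\\
\Theta&\defeq\sup\big\{\E[ZF(Z)]:\ F\geq0,\ \E F(Z)=1,\ \E\Phi(F(Z))\leq K\big\},
\end{align*}
where $Z$ is a standard Gaussian variable. The choice $\Phi(u)=u\log u-u+1$ gives the entropy ball $\HH_K\defeq\{f:H(f)\leq K\}$, where $H(f)\defeq\int f\log f$, and then $\Theta=\sqrt{2K}$. Taking $\Phi=0$ on $[\fmin,\fmax]$ and $\Phi=\infty$ elsewhere gives $\PP_0$, with
\[
\Theta=(\fmax-\fmin)\,I\Big(\frac{1-\fmin}{\fmax-\fmin}\Big).
\]
Here $I$ is the Gaussian isoperimetric function, $I(\Prob(Z>z))=e^{-z^2/2}/\sqrt{2\pi}$.

\begin{theorem}\label{thm:main}
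Let either $p=1$ and $\PP$ be as above, or $1\leq p<2$ and $\PP=\HH_K$. For every integer $k\geq0$ and every $\eps>0$, there are $c,C>0$, independent of $n$ and $d$, such that
\begin{align}
\RR_p(n,\PP)&\leq\frac{\Theta}{\sqrt{k+1}}+\eps&&\text{if }k\geq1\text{ and }n\geq Cd^k,\label{eq:upper}\\
\RR_p(n,\PP)&\geq\frac{\Theta}{\sqrt{k+1}}-\eps&&\text{if }1\leq n\leq cd^{k+1}.\label{eq:lower}
\end{align}
In particular, for fixed $K>0$, $k\geq1$ and $1\leq p<2$,
\[
\RR_p(n,\HH_K)\longrightarrow\sqrt{\frac{2K}{k+1}}\qquad\text{as }d\to\infty\text{ with }d^k\ll n\ll d^{k+1}.
\]
\end{theorem}

It follows that, if $0<\eps<\Theta$ and $\Theta^2/\eps^2$ is not an integer, the smallest sample size giving risk at most $\eps$ is of exact order $d^{\lfloor\Theta^2/\eps^2\rfloor}$ as $d\to\infty$. Without any data, Talagrand's inequality $W_2(f,\sigma)^2\leq2H(f)$ guarantees the risk $\sqrt{2K}$ on $\HH_K$. The theorem says that a large multiple of $d^k$ observations divides the constant in this inequality by $k+1$, and that nothing more is gained before the next power of $d$. The restriction $p<2$ is necessary (Remark 1).

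Our second result covers all sample sizes, at the price of unspecified constants. Let $\lambda_n$ be the $n$th smallest value of $|m|^2$, $m\in\Z^d\setminus\{0\}$, counted with multiplicity, where $|\cdot|$ is the Euclidean norm. For $n,d\geq3$ we have, up to absolute constants,
\begin{equation}\label{eq:lambda}
\lambda_n\asymp1+\frac{\ell\,n^{2/d}}{\log(ed/\ell)},\qquad\ell\defeq\min(d,\log n).
\end{equation}

\begin{theorem}\label{thm:all}
Let $n,d\geq3$.
\begin{enumerate}
\item[(a)] For $1\leq p<\infty$, there are $c,C>0$ depending only on $p,\fmin,\fmax$ such that
\[
c\,\lambda_n^{-1/2}\leq\RR_p(n,\PP_0)\leq C\,\lambda_n^{-1/2}.
\]
\item[(b)] There are absolute constants $c,C>0$ such that, for $1\leq K\leq\ell$,
\[
c\,K\ell^{-1/2}n^{-1/d}\leq\RR_1(n,\HH_K)\leq C\,K\lambda_n^{-1/2}.
\]
\end{enumerate}
\end{theorem}

For $n\geq e^d$, the risk over $\PP_0$ is thus of order $n^{-1/d}/\sqrt d$, and the empirical measure misses it by a factor of order at least $d$. The bounds in (b) match in that range. In general they differ by a factor at most $C\sqrt{\log(ed/\ell)}$, which we do not remove.

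Theorem \ref{thm:all} builds on the comparison with negative Sobolev norms used in \cite{Divol,Peyre}, together with a truncation of Fourier series. Truncation is a classical way of learning from polynomially many observations \cite{LMN}. The closest result that we know is due to Bizeul and Klartag \cite{BK}, who obtain minimax rates, up to constants, for the regression of Lipschitz functions in high dimension. Risks that are constant between consecutive powers of $d$ are known for kernel regression \cite{GMMM}.

Truncation gives the bound in (b), which is linear in $K$. To reach $\sqrt{2K}$, we estimate the law of every bounded family of polynomials of order $k$, and not only their means. We then show that the remaining variation of the density is along asymptotically Gaussian eigenfunctions with eigenvalue at least $k+1$, and we lift a Gaussian transport to the torus. The decomposition of polynomials into nearly independent Gaussian pieces comes from the regularity lemmas of Kane \cite{Kane} and De and Servedio \cite{DS}. Limiting versions are due to Herry, Malicet and Poly \cite{HMP} and, with ultraproducts, to Jones \cite{Jones}. Lemmas \ref{lem:dense} and \ref{lem:gamma} adapt these ideas to the torus. Because of this compactness step, we get neither an explicit $C$ in \eqref{eq:upper} nor an efficient algorithm.

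\section*{The proof of Theorem \ref{thm:main}}

The measure $\sigma$ satisfies the logarithmic Sobolev inequality $2H(f)\leq\int|\nabla f|^2/f$ in every dimension \cite{Weissler,BGL}. This implies Talagrand's inequality \cite{OV}. It also implies, by hypercontractivity, that a trigonometric polynomial $Q$ with frequencies in $\{|m|^2\leq r\}$ satisfies
\begin{equation}\label{eq:hyper}
\|Q\|_q\leq(q-1)^{r/2}\|Q\|_2,\qquad q\geq2.
\end{equation}
We will use that a path of positive densities with $\partial_\tau g_\tau=\dv w_\tau$ satisfies
\begin{equation}\label{eq:BB}
W_q(g_0,g_T)\leq\int_0^T\Big(\int|w_\tau|^qg_\tau^{1-q}\Big)^{1/q}\dd\tau,\qquad q\geq1,
\end{equation}
see \cite[Chapter 8]{AGS}. Let $P_t=e^{t\Delta}$ be the heat semigroup. To \emph{clip} a function at level $L$ means to compose it with the projection onto $[-L,L]$.

\begin{lem}\label{lem:basic}
If $f,g\in\HH_K$ and $1\leq p<2$, then
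\[
W_2(f,P_tf)\leq\sqrt{tK},\qquad W_p(f,g)\leq\sqrt{8(K+1)}\,\|f-g\|_1^{1/p-1/2}.
\]
\end{lem}
\begin{proof}
The first bound follows from \eqref{eq:BB} and the Cauchy--Schwarz inequality, since $\int|\nabla P_tf|^2/P_tf=-\frac{\dd}{\dd t}H(P_tf)$. For the second, let $\delta=\|f-g\|_1/2>0$. The density $(f-g)_+/\delta$ has entropy at most $\delta^{-1}\int f\log_+f+\log(1/\delta)\leq(K+1)/\delta$, and the same bound holds for $(g-f)_+/\delta$. By Talagrand's inequality, these two densities are at $W_2$ distance at most $\sqrt{8(K+1)/\delta}$. We move the mass $\delta$ accordingly and leave $\min(f,g)$ in place.
\end{proof}

We record three properties of the class $\PP$. First, $P_t\PP\subset\PP\subset\HH_{K'}$ for some $K'$ independent of $d$. Second, for $M>1$ let
\begin{equation}\label{eq:trunc}
f^M\defeq(1-1/M)\min(f,M)+c,
\end{equation}
with $c$ chosen so that $\int f^M=1$. Then $1/M\leq f^M\leq M$, and the entropy bound gives $\|f-f^M\|_1\to0$ as $M\to\infty$, uniformly in $d$ and $f\in\PP$. Moreover $f^M\in\PP$. Indeed, $f^M$ and the centered function $f-f^M$ are nondecreasing functions of $f$. Hence $\int(\chi(f)-\chi(f^M))\geq\int\chi'(f^M)(f-f^M)\geq0$ for every convex Lipschitz $\chi$, and $\Phi$ is an increasing limit of such functions. Third,
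\begin{equation}\label{eq:theta}
\int_0^\infty I(\sigma(f>u))\,\dd u\leq\Theta\qquad\text{for }f\in\PP,
\end{equation}
because the left side equals $\E[ZF(Z)]$ when $F$ is nondecreasing and $F(Z)$ has the law of $f$.

\paragraph{Decomposition of polynomials} Let $k\geq1$. Fix a sequence of dimensions $(d_i)$ and a nonprincipal ultrafilter on the indices $i$. The symbols $\lim$ and $o(1)$ refer to this ultrafilter, so that bounded sequences of numbers and tight sequences of laws converge. We work with sequences of functions, the $i$th being defined on the torus of dimension $d_i$. We omit the index and ignore sets of indices that are negligible for the ultrafilter.

A \emph{polynomial} is a sequence of real trigonometric polynomials, bounded in $L_2$, whose frequencies satisfy $|m|^2\leq r$ for some $r$ independent of $i$. It is \emph{null} if its $L_2$ norm tends to $0$. By \eqref{eq:hyper}, polynomials form an algebra in which the null ones are an ideal. The \emph{order} of $m\in\Z^d$ is its number of nonzero coordinates. A polynomial has order at most $j$ if all its frequencies do. It has \emph{type} $(j,\Lambda)$ if they all have order $j$ and satisfy $|m|^2=\Lambda$, where $\Lambda\geq j$. Every polynomial is a finite sum of polynomials having a type.

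To a polynomial $Q$ we attach the matrix
\[
\MM_Q(a,v)\defeq\begin{cases}\hat Q(a+v)&\text{if }a,v\in\Z^d\text{ have disjoint supports},\\0&\text{otherwise,}\end{cases}
\]
and its restriction $\MM'_Q$ to $a\neq0$, $v\neq0$. A polynomial $G$ of type $(j,\Lambda)$, $j\geq2$, is \emph{regular} if $\lim\|\MM'_G\|_{\mathrm{op}}=0$. Let $\BB$ be the algebra generated by the polynomials of order at most $k$ and the regular polynomials of order greater than $k$.

\begin{lem}\label{lem:dense}
For every polynomial $Q$, every $q<\infty$ and every $\delta>0$, there is $B\in\BB$ with $\lim\|Q-B\|_q\leq\delta$.
\end{lem}
\begin{proof}
By H\"older's inequality, the polynomials having this property for all $q$ and $\delta$ form an algebra $\overline\BB$. It contains those of order at most $k$. Let $j>k$, and assume that it contains those of order less than $j$.

Modulo null ones, the polynomials of type $(j,\Lambda)$ form an ultraproduct of Euclidean spaces, hence a Hilbert space for the scalar product $\lim\int QQ'$. Let $A,B$ have types $(j_1,\Lambda_1)$, $(j_2,\Lambda_2)$ adding up to $(j,\Lambda)$, with $j_1,j_2\geq1$. Denote by $A\diamond B$ the part of order $j$ of $AB$. It collects the pairs of frequencies with disjoint supports, and has type $(j,\Lambda)$. As $A$, $B$ and $AB-A\diamond B$ have order less than $j$, we have $A\diamond B\in\overline\BB$. By \eqref{eq:hyper}, the closed span of these elements is also contained in $\overline\BB$.

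If $G$ is orthogonal to this span, then
\[
\lim\sum_{a,v}\MM_G(a,v)\hat A(-a)\hat B(-v)=\lim\int G\,(A\diamond B)=0
\]
for all such $A,B$, and by bilinearity for complex ones too. The matrix $\MM'_G$ consists of finitely many blocks indexed by the types of $a$ and $v$. Choosing for $A,B$ the top singular vectors of each block shows that $G$ is regular. So both components of a polynomial of type $(j,\Lambda)$ lie in $\overline\BB$, which completes the induction.
\end{proof}

\begin{lem}\label{lem:gamma}
If $G$ is regular of order $j$ and $Q$ is a polynomial of order at most $j$, then $\nabla G\cdot\nabla Q-\int\nabla G\cdot\nabla Q$ is null.
\end{lem}
\begin{proof}
Let $u\neq0$. Two frequencies with sum $u$ can be written uniquely as $a+v$ and $b-v$, where $a,b$ are supported in the support of $u$ and $v$ is supported outside it. The Fourier coefficient of $\nabla G\cdot\nabla Q$ at $u$ is therefore
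\[
\sum_{(a,b)}T(a,b),\qquad T(a,b)\defeq\sum_v(|v|^2-a\cdot b)\,\MM_G(a,v)\,\MM_Q(b,-v).
\]
The first sum runs over the pairs supported in the support of $u$ with $a+b=u$, and a bounded number of them contribute. The pair $(0,u)$ does not, since $v$ would have order $j$ and $u-v$ would have order greater than $j$. It is thus enough to show that $\sum_{a\neq0,\,b}|T(a,b)|^2\to0$.

Consider the terms for which $|v|^2$ takes a given nonzero value. Up to the bounded factor $|v|^2-a\cdot b$, they form the product of $\MM'_G$ with a reindexed submatrix of $\MM_Q$. The Hilbert--Schmidt norm of this product is at most $\|\MM'_G\|_{\mathrm{op}}\,2^{j/2}\|Q\|_2=o(1)$.

The term $v=0$ equals $-(a\cdot b)\hat G(a)\hat Q(b)$, and vanishes unless the supports of $a$ and $b$ meet. The sum of its squared moduli is at most
\[
C\|Q\|_2^2\max_{1\leq l\leq d}\sum_{a:\,a_l\neq0}|\hat G(a)|^2.
\]
As $j\geq2$, the inner sum is the total squared norm of the rows of $\MM'_G$ indexed by vectors supported on $\{l\}$. A bounded number of these rows are nonzero, and each has norm at most $\|\MM'_G\|_{\mathrm{op}}$.
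\end{proof}

An element of $\BB$ is an ordinary polynomial function of a finite family $S$ of polynomials of order at most $k$ and a finite family $G=(G_\alpha)$ of regular polynomials of order greater than $k$. We have $\Delta G_\alpha=-\Lambda_\alpha G_\alpha$ with $\Lambda_\alpha\geq k+1$. Orthonormalizing within each type, and changing the element by a null polynomial, we may assume that $\lim\int G_\alpha G_\beta=\delta_{\alpha\beta}$. By Lemma \ref{lem:gamma} and integration by parts,
\begin{equation}\label{eq:orth}
\nabla G_\alpha\cdot\nabla G_\beta-\Lambda_\alpha\delta_{\alpha\beta}\quad\text{and}\quad\nabla G_\alpha\cdot\nabla S_l\quad\text{are null.}
\end{equation}
For a smooth function $\psi(s,z)$ with bounded gradient, the chain rule gives
\begin{equation}\label{eq:stein}
\Big\|\dv\Big(\psi(S,G)\frac{\nabla G_\alpha}{\Lambda_\alpha}\Big)-(\partial_{z_\alpha}\psi-z_\alpha\psi)(S,G)\Big\|_2\leq o(1)\,\|\nabla\psi\|_\infty.
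\end{equation}
We now argue as in \cite{NO}. A divergence has integral zero, so \eqref{eq:stein} applied to complex exponentials shows that the limiting characteristic function $\chi(\theta,\zeta)$ of $(S,G)$ solves $\partial_{\zeta_\alpha}\chi=-\zeta_\alpha\chi$. Hence
\begin{equation}\label{eq:law}
\text{the law of }(S,G)\text{ converges to }\kappa\otimes\gamma,
\end{equation}
where $\kappa$ is the limit law of $S$ and $\gamma$ is a standard Gaussian measure. This remains true if further polynomials of order at most $k$ are appended to $S$.

\paragraph{Bound of the bias} The next lemma bounds the length of the Ornstein--Uhlenbeck flow in the limit space. Its first part is the argument of Otto and Villani \cite{OV}.

\begin{lem}\label{lem:gauss}
Let $F(s,z)$ be a probability density for $\kappa\otimes\gamma$, bounded above and away from zero, and smooth with bounded derivatives. Let
\[
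F_\tau(s,z)\defeq\int F\big(s,e^{-\tau}z+\sqrt{1-e^{-2\tau}}\,z'\big)\,\dd\gamma(z'),\qquad0\leq\tau\leq\infty,
\]
and $\mathcal L_q\defeq\int_0^\infty\big(\int|\nabla_zF_\tau|^qF_\tau^{1-q}\,\dd\kappa\,\dd\gamma\big)^{1/q}\dd\tau$. Then
\[
\mathcal L_2\leq\Big(2\int F\log F\,\dd\kappa\,\dd\gamma\Big)^{1/2},\qquad\mathcal L_1\leq\int_0^\infty I\big((\kappa\otimes\gamma)(F>u)\big)\,\dd u.
\]
\end{lem}
\begin{proof}
Let $h(\tau)=\int F_\tau\log(F_\tau/F_\infty)\,\dd\kappa\,\dd\gamma$. The Gaussian logarithmic Sobolev inequality, applied for each $s$, gives $-h'=\int|\nabla_zF_\tau|^2/F_\tau\,\dd\kappa\,\dd\gamma\geq2h$. So $\sqrt{-h'}\leq-(\sqrt{2h})'$ as long as $h>0$, and $\mathcal L_2\leq\sqrt{2h(0)}$. Finally, $h(0)$ is at most the entropy of $F$.

For the second bound, let $g_0(z)$ be nonconstant, with values in a compact subset of $(0,1)$ and mean $v$. Let $g=g_\tau$ be its Ornstein--Uhlenbeck flow and $y(\tau)=\int I(g)\,\dd\gamma$. Since $I''=-1/I$, we have $y<I(v)$ and $y'=\int|\nabla g|^2/I(g)\,\dd\gamma$. Bobkov's inequality \cite{Bobkov}, followed by the Cauchy--Schwarz inequality, gives
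\[
I(v)\leq\int\sqrt{I(g)^2+|\nabla g|^2}\,\dd\gamma\leq\sqrt{y(y+y')}.
\]
Thus $yy'\geq I(v)^2-y^2$, and
\[
\int|\nabla g|\,\dd\gamma\leq\sqrt{yy'}\leq\frac{yy'}{\sqrt{I(v)^2-y^2}}=-\Big(\sqrt{I(v)^2-y^2}\Big)'.
\]
Hence $\int_0^\infty\!\int|\nabla g_\tau|\,\dd\gamma\,\dd\tau\leq I(v)$. Applying this to $\delta+(1-2\delta)\mathbf 1_E$ and letting $\delta\to0$, we get the same bound for indicator functions. Writing $F=\int_0^\infty\mathbf 1_{\{F>u\}}\dd u$, we obtain $\mathcal L_1\leq\int_0^\infty\!\int I(\gamma(F(s,\cdot)>u))\,\dd\kappa(s)\,\dd u$. We conclude by concavity of $I$.
\end{proof}

Let $\FF$ be the set of sequences $\phi(S)$, where $\phi$ is bounded and continuous and $S$ is any finite family of polynomials of order at most $k$.

\begin{lem}\label{lem:bias}
Let $t,\eta>0$ and let $f$ be a sequence of densities in $P_t\PP$. There is a sequence of densities $\bar f\in\FF$ such that $\lim H(\bar f)\leq K'+1$,
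\[
\lim W_p(f,\bar f)\leq\frac{\Theta}{\sqrt{k+1}}+\eta,
\]
and $\lim|\int(f-\bar f)\phi|\leq\eta$ for all $\phi\in\FF$ with $|\phi|\leq1$.
\end{lem}
\begin{proof}
By \eqref{eq:trunc} and Lemma \ref{lem:basic}, we may assume that $f=P_tf_0$ with $f_0\in\PP$ and $1/M\leq f_0\leq M$, for a fixed $M$. The part of $f$ with frequencies $|m|^2>r$ then has $L_2$ norm at most $Me^{-tr}$. By Lemma \ref{lem:dense}, $f$ can be approximated in $L_2$ by polynomial functions of families $(S,G)$ satisfying \eqref{eq:orth}--\eqref{eq:law}. We project the values of such a function onto $[1/M,M]$, approximate it in $L_2(\kappa\otimes\gamma)$ by a smooth function that is constant outside a compact set, and normalize. For any small $\delta>0$, this gives $F$ as in Lemma \ref{lem:gauss} with
\[
\frac1{2M}\leq F\leq2M,\qquad\lim\|f-F(S,G)\|_2\leq\delta.
\]
As $\delta\to0$, the law of $F$ under $\kappa\otimes\gamma$ converges to the limit law of $f$ under $\sigma$. Both upper bounds in Lemma \ref{lem:gauss} are continuous functions of a law on $[1/(2M),2M]$. Put $q=1$ if $p=1$, and $q=2$ otherwise. We use \eqref{eq:theta} in the first case and $\Theta=\sqrt{2K}$ in the second. For small $\delta$, we get that $\mathcal L_q\leq\Theta+\eta/2$ and that the entropy of $F$ is at most $K'+1$.

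We lift the flow to the torus by setting
\[
g_\tau\defeq F_\tau(S,G)+1-\int F_\tau(S,G),\qquad w_\tau\defeq\sum_\alpha(\partial_{z_\alpha}F_\tau)(S,G)\frac{\nabla G_\alpha}{\Lambda_\alpha}.
\]
The functions $F_\tau$ and their derivatives in $(s,z)$ are bounded uniformly in $\tau$, so all the limits below are uniform in $\tau$. By \eqref{eq:law}, $\int F_\tau(S,G)\to1$, so that $g_\tau$ is a density between $1/(3M)$ and $3M$. Since $\partial_\tau F_\tau=\sum_\alpha(\partial_{z_\alpha}-z_\alpha)\partial_{z_\alpha}F_\tau$, inequality \eqref{eq:stein} gives
\[
\partial_\tau g_\tau=\dv w_\tau+e_\tau,\qquad\int e_\tau=0,\qquad\|e_\tau\|_2\to0.
\]
The error is the divergence of $\nabla\Delta^{-1}e_\tau$, whose $L_2$ norm is at most $\|e_\tau\|_2$. Moreover, \eqref{eq:orth} shows that, up to a term tending to $0$ in $L_1$,
\[
|w_\tau|^2=\sum_\alpha\frac{(\partial_{z_\alpha}F_\tau)^2(S,G)}{\Lambda_\alpha}\leq\frac{|\nabla_zF_\tau|^2(S,G)}{k+1}.
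\]
By \eqref{eq:BB} and \eqref{eq:law}, $\lim W_p(g_0,g_T)\leq\mathcal L_q/\sqrt{k+1}$ for every finite $T$.

Let $\bar f=g_\infty$. It belongs to $\FF$, because $F_\infty$ depends only on $s$ and bounded sequences of constants are polynomials of order $0$. Its entropy bound follows from Jensen's inequality. We have $\lim\|f-g_0\|_1\leq\delta$ and $\lim\|g_T-\bar f\|_1\leq2Me^{-T}$. Lemma \ref{lem:basic} therefore gives the bound on $W_p(f,\bar f)$ when $\delta$ is small and $T$ is large. Finally, given $\phi(S')\in\FF$, we append $S'$ to $S$ in \eqref{eq:law} and obtain $\lim\int(F(S,G)-F_\infty(S))\phi(S')=0$. The last claim follows if $\delta\leq\eta$.
\end{proof}

We can now return to a fixed dimension. For an integer $J$, let $V_J$ be the space of real trigonometric polynomials on $\Omega$ whose frequencies have order at most $k$ and satisfy $|m|^2\leq J$. For a signed measure $h$, let
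\[
\|h\|_{(J)}\defeq\sup_{Q_1,\dots,Q_J\in V_J}\big|h(\{Q_1>0,\dots,Q_J>0\})\big|.
\]

\begin{lem}\label{lem:center}
For all $t,\eps>0$, there is $J$ with the following property. In every dimension, each $f\in P_t\PP$ admits a probability measure $\nu_f$ such that
\[
W_p(g,\nu_f)\leq\frac{\Theta}{\sqrt{k+1}}+\eps\qquad\text{for all }g\in P_t\PP\text{ with }\|f-g\|_{(J)}\leq1/J.
\]
\end{lem}
\begin{proof}
Otherwise, for each $i$ there is a counterexample $f_i$, in some dimension $d_i$, for $J=i$. Let $\bar f$ be given by Lemma \ref{lem:bias}. Since $\bar f_i$ is not a valid choice of $\nu_{f_i}$, there is $g_i\in P_t\PP$ with
\[
\|f_i-g_i\|_{(i)}\leq1/i,\qquad W_p(g_i,\bar f_i)>\frac{\Theta}{\sqrt{k+1}}+\eps.
\]
Let $S$ be a finite family of polynomials of order at most $k$. Its laws under $f$ and under $g$ are tight, because the entropy bound makes these densities uniformly integrable. The difference between the masses that they give to an orthant $\prod_l(s_l,\infty)$ tends to $0$. They have therefore the same limit, and $\lim\int(f-g)\phi=0$ for every $\phi\in\FF$.

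Let $\bar g$ be given by Lemma \ref{lem:bias} for the sequence $g$. Then $\lim|\int(\bar f-\bar g)\phi|\leq2\eta$ for $\phi\in\FF$ with $|\phi|\leq1$. We take for $\phi$ the function $(\bar f-\bar g)/\eta$ clipped at level $1$, and find $\lim\|\bar f-\bar g\|_1\leq3\eta$. By Lemma \ref{lem:basic},
\[
\lim W_p(g,\bar f)\leq\frac{\Theta}{\sqrt{k+1}}+\eta+\sqrt{8(K'+2)}\,(3\eta)^{1/p-1/2},
\]
which is a contradiction for small $\eta$.
\end{proof}

\paragraph{Bound of the fluctuations} Fix $t,\eps$ and the corresponding $J$. Since $\dim V_J\leq Cd^k$, the sets defining $\|\cdot\|_{(J)}$ form a class of Vapnik--Chervonenkis dimension at most $Cd^k$, where $C$ depends on $J$ and $k$. On a class of dimension $D$, the expected uniform deviation of an empirical measure is at most $C\sqrt{D/n}$ \cite[Chapters 3--4]{DL}. Adding independent heat noise to the observations produces a sample of $P_t\mu$, whose empirical measure has conditional expectation $P_t\mu_n$. By Jensen's inequality,
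\begin{equation}\label{eq:vc}
\E\|P_t\mu_n-P_t\mu\|_{(J)}\leq C\sqrt{d^k/n}.
\end{equation}
In a given dimension, $P_t\PP$ is totally bounded in $L_1$. Choose in it a finite $1/(4J)$-net, and let $\tilde f$ be the element of the net closest to $P_t\mu_n$ for $\|\cdot\|_{(J)}$. Our estimator is $\tilde\mu=\nu_{\tilde f}$.

If $\|P_t\mu_n-P_t\mu\|_{(J)}\leq1/(4J)$, then $\|\tilde f-P_t\mu\|_{(J)}\leq1/J$, and Lemma \ref{lem:center} bounds $W_p(\tilde\mu,P_t\mu)$. In any case, $W_p(\tilde\mu,\mu)\leq W_p(\tilde\mu,\tilde f)+W_p(\tilde f,\mu)\leq\Theta+\eps+2\sqrt{2K'}$. Lemma \ref{lem:basic}, \eqref{eq:vc} and Markov's inequality give
\[
\E W_p(\tilde\mu,\mu)\leq\frac{\Theta}{\sqrt{k+1}}+\eps+\sqrt{tK'}+C\sqrt{d^k/n}.
\]
As $t$ and $\eps$ are arbitrary, this proves \eqref{eq:upper}.

\paragraph{The lower bound} It is enough to consider $p=1$. We use the following form of Fano's inequality.

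\begin{lem}\label{lem:fano}
Let $f_\xi$ be a random density that belongs to $\PP\subset\HH_{K'}$ on an event $\GG$ of probability at least $1/2$. Assume that $\Prob(\GG\cap\{W_1(\nu,f_\xi)\leq r\})\leq e^{-L}$ for every probability measure $\nu$, where $L>1$. Then $\RR_1(n,\PP)\geq r\big(1-\frac{nK'+1}{L-1}\big)$.
\end{lem}
\begin{proof}
Condition on $\GG$, and compare the joint law of $\xi$ and a sample of $f_\xi$ with the law of $\xi$ and an independent sample of $\sigma$. The relative entropy is at most $nK'$. Under the second law, the event $\{W_1(\tilde\mu,f_\xi)\leq r\}$ has probability at most $2e^{-L}$. By the data processing inequality, its probability under the first is at most $(nK'+\log2)/(L-\log2)$.
\end{proof}

For $R>0$, write $Q^*(x)\defeq\sup_{\rho(x,y)\leq R}|Q(y)|$. Suppose that the frequencies of $Q$ satisfy $|m|^2\leq\Lambda$. Taylor's formula gives $Q^*\leq\sum_jR^j|\nabla^jQ|/j!$, with Hilbert--Schmidt norms, and Parseval's identity gives $\|\nabla^jQ\|_2\leq\Lambda^{j/2}\|Q\|_2$. So, in every dimension,
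\begin{equation}\label{eq:max}
\|Q^*\|_2\leq e^{R\sqrt\Lambda}\|Q\|_2.
\end{equation}

Let $k\geq0$ and $\Lambda=k+1$. Let $e_1,\dots,e_D$ be a real orthonormal basis of the eigenspace $\{|m|^2=\Lambda\}$, so that $D\geq\binom d{k+1}$, and set
\begin{equation}\label{eq:field}
Q\defeq D^{-1/2}\sum_{j=1}^D\xi_je_j,
\end{equation}
with $\xi$ a standard Gaussian vector. Each $Q(x)$ is standard Gaussian, and the covariance kernel of $Q$ has norm $D^{-1/2}$ in $L_2(\sigma\otimes\sigma)$. For bounded $\chi$, the Hermite expansion gives $|\mathrm{Cov}(\chi(Q(x)),\chi(Q(y)))|\leq\|\chi\|_\infty^2|\E Q(x)Q(y)|$. Hence $\int\chi(Q)\to\E\chi(Z)$ in probability as $d\to\infty$. By symmetry of the set of frequencies, $\nabla Q(x)$ has covariance $(\Lambda/d)\mathrm{Id}$. So $U\defeq|\nabla Q|^2-\Lambda$ satisfies $\E\|U\|_2^2=2\Lambda^2/d$, and \eqref{eq:max} shows that $\|U^*\|_2\to0$ in probability for fixed $R$.

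Let $0<\eps<\Theta/6$. Take a nearly optimal $F$ in the definition of $\Theta$, truncate it as in \eqref{eq:trunc}, and mix it slightly with the constant $1$. We obtain $F$ with values in a compact subset of the interior of $\{\Phi<\infty\}$, such that $\E F(Z)=1$, $\E\Phi(F(Z))<K$ and $\E[ZF(Z)]>\Theta-\eps$. Let $\theta$ be the identity clipped at a level $M$ so large that $\E[\theta(Z)F(Z)]>\Theta-\eps$. Set
\[
f_\xi\defeq\frac{F(Q)}{\int F(Q)},\qquad B\defeq\Theta+\sqrt{2K'},\qquad R\defeq MB/\eps.
\]
By the above, the event
\[
\GG\defeq\Big\{f_\xi\in\PP,\quad\int\theta(Q)f_\xi\geq\Theta-\eps,\quad R\int U^*f_\xi\leq\eps\Big\}
\]
has probability tending to $1$.

Let $r=(\Theta-6\eps)/\sqrt\Lambda$ and fix a probability measure $\nu$. We may assume that $W_1(\sigma,\nu)\leq B$, since otherwise no element of $\PP$ is within $r$ of $\nu$. Suppose that $\GG$ holds and that $W_1(f_\xi,\nu)\leq r$, and consider an optimal coupling of $f_\xi$ and $\nu$. The pairs with $\rho(x,y)>R$ have mass at most $B/R=\eps/M$. For the other pairs, the inequality $|\nabla Q|\leq\sqrt\Lambda+|U|$ gives
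\[
|\theta(Q(x))-\theta(Q(y))|\leq\sqrt\Lambda\,\rho(x,y)+RU^*(x).
\]
Therefore
\begin{equation}\label{eq:corr}
\int\theta(Q)\,\dd\nu\geq(\Theta-\eps)-2\eps-\sqrt\Lambda\,r-\eps=2\eps.
\end{equation}
Now let $\pi$ be an optimal coupling of $\sigma$ and $\nu$, which does not depend on $\xi$, and let
\[
T(\xi)\defeq\iint_{\rho(x,y)\leq R}\theta(Q(y))\,\dd\pi(x,y).
\]
The omitted pairs have mass at most $\eps/M$, so \eqref{eq:corr} implies $T(\xi)\geq\eps$. But $T$ is odd, and by \eqref{eq:max} it is Lipschitz with constant $e^{R\sqrt\Lambda}D^{-1/2}$. Gaussian concentration gives $\Prob(T\geq\eps)\leq e^{-c_0D}$, with $c_0=\eps^2e^{-2R\sqrt\Lambda}/2$. Lemma \ref{lem:fano} thus applies with $L=c_0D$ for large $d$. If $1\leq n\leq cd^{k+1}$ with $c$ small, then $d$ is large and $n/D$ is small. Since $\eps$ is arbitrary, \eqref{eq:lower} follows.

\section*{The proof of Theorem \ref{thm:all}}

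Let $N(\lambda)$ be the number of $m\in\Z^d$ with $0<|m|^2\leq\lambda$. For an integer $1\leq\lambda\leq d$, counting the vectors with entries in $\{0,\pm1\}$ and those with $\sum|m_l|\leq\lambda$ gives
\[
2^\lambda\binom d\lambda\leq N(\lambda)\leq2^\lambda\binom{d+\lambda}\lambda,\qquad\text{so that}\quad\log N(\lambda)\asymp\lambda\log(ed/\lambda).
\]
For $\lambda\geq d$, comparison with an inscribed cube and with the volume of the ball of radius $\sqrt\lambda+\sqrt d/2$ gives $N(\lambda)^{2/d}\asymp\lambda/d$. Inverting these estimates yields \eqref{eq:lambda}.

For integers $s\leq d$ and $q\geq1$, the map $(m,v)\mapsto qm+v$ is injective when $v\in\{0,\dots,q-1\}^s\times\{0\}^{d-s}$. Hence $N(4sq^2\lambda)\geq q^sN(\lambda)$ for $\lambda\geq1$, and
\begin{equation}\label{eq:doubling}
N(u\lambda)\geq c_su^{s/2}N(\lambda),\qquad u,\lambda\geq1.
\end{equation}
In particular $N(\lambda)\leq C_sn(\lambda/\lambda_n)^{s/2}$ for $\lambda<\lambda_n$. Summing over dyadic shells, we get
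\begin{equation}\label{eq:sum}
\frac1n\sum_{0<|m|^2<\lambda_n}\Big(\frac{\lambda_n}{|m|^2}\Big)^\beta\leq C_{s,\beta},\qquad0\leq\beta<s/2.
\end{equation}
We also use the classical bound $|\nabla P_th|^2\leq P_t(h^2)/(2t)$ \cite{BGL}. Both estimators below minimize a seminorm over a class that is totally bounded for it. As before, a fine finite net makes the choice measurable, at an arbitrarily small cost.

\paragraph{Bounded densities} For the upper bound, we may assume that $p\geq2$. When $d\leq p$, it follows from \eqref{eq:divol} and \eqref{eq:lambda}. Otherwise, take $s=\lfloor p\rfloor+1$ and $p/2<\beta<s/2$, and let
\[
\|h\|_*^2\defeq\sum_{0<|m|^2<\lambda_n}(\lambda_n/|m|^2)^\beta|\hat h(m)|^2.
\]
If $\mu$ has density $f\in\PP_0$, then $\E\|\mu_n-f\|_*^2\leq C$ by \eqref{eq:sum}. Let $\tilde f$ minimize $\|\tilde f-\mu_n\|_*$ over $\PP_0$, and put $h=\tilde f-f$ and $Y=\|h\|_*+\fmax$. Then $\E Y\leq C$ and $\|P_th\|_\infty\leq Y$, while Parseval's identity gives $\|P_th\|_2\leq CY(t\lambda_n)^{-\beta/2}$. Interpolating between these norms,
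\[
\|\nabla P_{2t}h\|_p\leq(2t)^{-1/2}\|P_th\|_p\leq CYt^{-1/2}\min\big(1,(t\lambda_n)^{-\beta/p}\big).
\]
As $\beta/p>1/2$, the field $w=-\int_0^\infty\nabla P_th\,\dd t$ satisfies $\|w\|_p\leq CY\lambda_n^{-1/2}$, and $\dv w=h$. Along the segment from $f$ to $\tilde f$, \eqref{eq:BB} gives $W_p(f,\tilde f)\leq\fmin^{1/p-1}\|w\|_p$, which proves the upper bound in (a).

For the lower bound, let $A$ be a large constant. By \eqref{eq:doubling}, there is $\lambda\leq C_A\lambda_n$ with $D\defeq N(\lambda)\geq An$. Define $Q$ by \eqref{eq:field}, now using all the frequencies $0<|m|^2\leq\lambda$, and set
\[
f_\xi\defeq1+a\Big(\sign Q-\int\sign Q\Big)\in\PP_0,\qquad a\defeq\tfrac12\min(1-\fmin,\fmax-1).
\]
The norms $\|Q\|_1$ and $\|Q\|_2$ are $D^{-1/2}$-Lipschitz in $\xi$, with $\E\|Q\|_1=\sqrt{2/\pi}$ and $\E\|Q\|_2\leq1$. So $\GG=\{\|Q\|_1\geq1/2,\ \|Q\|_2\leq2\}$ has probability at least $1/2$ when $A$ is large. On this event, $\int Qf_\xi\geq a/2$.

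Given $\nu$ and $r$, fix $g\in\PP_0$ with $W_1(g,\nu)\leq r$. If there is none, the event in Lemma \ref{lem:fano} is empty. If also $W_1(f_\xi,\nu)\leq r$, then $h=f_\xi-g$ satisfies
\[
\|P_{1/\lambda}h\|_2^2=\int h\,P_{2/\lambda}h\leq2r\|\nabla P_{2/\lambda}h\|_\infty\leq r\fmax\sqrt\lambda.
\]
On $\GG$, it follows that $\int Qh\leq2e\|P_{1/\lambda}h\|_2\leq a/4$ when $r=c\lambda^{-1/2}$ with $c$ small. This forces $\int Qg\geq a/4$. As $\int Qg$ is a centered Gaussian variable of variance at most $\fmax^2/D$, this has probability at most $e^{-c'D}$. Lemma \ref{lem:fano}, with $K'=\log\fmax$ and $A$ large, completes the proof of (a).

\paragraph{Entropy balls} Let $\lambda=\lambda_n$ and $t_j=2^j/\lambda$, and let $\Pi$ be the projection on the frequencies $0<|m|^2<\lambda$. For a centered $1$-Lipschitz function $\phi$, write
\[
P_{t_0}\phi=\sum_{j\geq0}\phi_j,\qquad\phi_j\defeq P_{t_j}\phi-P_{2t_j}\phi,
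\]
and let $\psi_j$ be $\Pi\phi_j$ clipped at level $2^j/\sqrt\lambda$. Lemma \ref{lem:basic}, applied to the uniform measure on $\{\phi-P_t\phi>u\}$, shows that this set has measure at most $e^{-u^2/t}$. We apply this to $\pm P_{t_j}\phi$, and also use $\sum|m|^2|\hat\phi(m)|^2\leq1$, to get
\[
\sigma(\sqrt\lambda|\phi_j|>v)\leq2e^{-v^2/2^j},\qquad\sqrt\lambda\|\phi_j-\Pi\phi_j\|_2\leq e^{-2^j}.
\]
Hence $y_j\defeq\sqrt\lambda|\phi_j-\psi_j|\leq(\sqrt\lambda|\phi_j|-2^j)_++\sqrt\lambda|\phi_j-\Pi\phi_j|$ satisfies $\|y_j\|_1\leq3e^{-2^j}$. For $j\leq J$, we also have $y_j\leq2\cdot2^{(j+J)/2}$ outside a set of measure $2e^{-2^J}$. Using the second bound for $j\leq J$ and the first for $j>J$, we find that $y=\sum_jy_j$ satisfies
\[
\sigma(y>8\cdot2^J)\leq C(J+1)e^{-2^J},\qquad J\geq0.
\]
Thus $\int e^{cy}\leq C$, and the variational formula for the entropy gives $\int yf\leq CK$ on $\HH_K$. Lemma \ref{lem:basic} also gives $|\int(\phi-P_{t_0}\phi)f|\leq\sqrt{K/\lambda}$. By Kantorovich duality, for $f,g\in\HH_K$,
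\begin{equation}\label{eq:dual}
W_1(f,g)\leq\frac{CK}{\sqrt\lambda}+\|f-g\|_{**},\qquad\|h\|_{**}\defeq\sum_{j\geq0}\sup_\phi\Big|\int\psi_j\,\dd h\Big|.
\end{equation}
Symmetrization and the contraction principle \cite[Theorem 4.12]{LT} bound the $j$th term of $\E\|\mu_n-\mu\|_{**}$ by $4\,\E\sup_\phi|n^{-1}\sum_i\epsilon_i\Pi\phi_j(X_i)|$, where the $X_i$ are the observations and the $\epsilon_i$ are independent signs. By the Cauchy--Schwarz inequality, this is at most
\[
4\Big(\frac1n\sum_{0<|m|^2<\lambda}\frac{e^{-2t_j|m|^2}}{|m|^2}\Big)^{1/2}\leq C2^{-j/8}\lambda^{-1/2},
\]
where we used $e^{-2x}\leq x^{-1/4}$ and \eqref{eq:sum} with $s=3$, $\beta=5/4$. By \eqref{eq:dual}, the element of $\HH_K$ closest to $\mu_n$ for $\|\cdot\|_{**}$ achieves the upper bound in (b).

The lower bound uses Assouad's lemma \cite[Section 2.7]{Tsybakov} in the following form. Consider measures $\mu_\omega$, $\omega\in\{0,1\}^{2n}$, such that changing one coordinate of $\omega$ changes $\mu_\omega$ by at most $1/(2n)$ in total variation. If $W_p(\mu_\omega,\mu_{\omega'})$ is at least $\delta$ times the proportion of coordinates where $\omega$ and $\omega'$ differ, then the minimax risk is at least $\delta/8$.

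For $K<8$, the bound follows from (a) with $\fmin=1/2$, $\fmax=2$, and from \eqref{eq:lambda}. Let $K\geq8$. We work on the first $s=\lceil\ell\rceil$ coordinates and let the others be uniform. The measure $V(r)$ of a ball of radius $r$ in the $s$-dimensional torus is the normalized volume of the intersection of a Euclidean ball with a concentric cube. Hence
\[
V(r)\leq(Cr/\sqrt s)^s,\qquad V(ur)\geq u^sV(r)\quad\text{for }0\leq u\leq1.
\]
Choose $r$ with $V(r)=1/(24n)$, so that $r\geq c\sqrt\ell\,n^{-1/d}$. Let $r'=(1-K/(4s))r$, so that $V(r')\geq e^{-K/2}V(r)$. For independent uniform points $x_1,\dots,x_{12n}$, the sets
\[
A_j\defeq B(x_j,r')\setminus\bigcup_{i\neq j}B(x_i,r)
\]
are at distance at least $r-r'$ from each other. Each has measure at most $V(r')$ and expected measure at least $V(r')/2$. For some choice of the points, $4n$ of them therefore have measure at least $V(r')/4$. Group these into $2n$ pairs, let $\omega$ select one set in each pair, and let $\mu_\omega$ be the average of the uniform measures on the selected sets. Its density is at most $48e^{K/2}\leq e^K$, so $\mu_\omega\in\HH_K$. Assouad's lemma applies with $\delta=r-r'\geq cK\ell^{-1/2}n^{-1/d}$, and this proves (b).

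\paragraph{Remark 1} Theorem \ref{thm:main} does not extend to $W_2$ on $\HH_K$. For fixed $K$ and large $d$, we have $\RR_2(n,\HH_K)\geq c\sqrt K$ for all $n\leq e^d$, with $c$ absolute. To see this, take $s=d$ and $r=c_0\sqrt d$, with $c_0$ so small that $V(4r)\leq e^{-2d}$. Then $V(r)\geq e^{-C_0d}$, and there are $4n$ disjoint balls of radius $2r$. Define $\mu_\omega$ as above from the concentric balls of radius $r$. With $b=K/(C_0d)$, the measures $(1-b)\sigma+b\mu_\omega$ lie in $\HH_K$. A selected ball has mass at least $b/(2n)$, while the double of an unselected ball has mass at most $e^{-2d}\leq b/(4n)$. So each coordinate where $\omega$ and $\omega'$ differ contributes at least $r^2b/(4n)$ to the quadratic cost. Since $\sqrt x\geq x$ on $[0,1]$, Assouad's lemma applies with $\delta=r\sqrt{b/2}$, which is of order $\sqrt K$.

\paragraph{Remark 2} If randomized estimators are allowed, the upper bounds of both theorems also hold on the cube $[0,\pi]^d$. Multiplying the coordinates of the observations by independent random signs gives a sample on $\Omega$ whose density has the same distribution of values. The folding map from $\Omega$ back to the cube is $1$-Lipschitz, so it does not increase the error.

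\end{document}
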